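\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Horizon-Free Distributed Policy Gradient for Reward-Coupled Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns reward-coupled multi-agent reinforcement learning (REC-MARL), in which agents have independent dynamics and interact through the rewards of their neighbors. We give a distributed, model-free policy gradient algorithm that finds a stationary policy of the normalized objective with numbers of iterations and episodes bounded \emph{independently of the discount factor and of the number of agents}. Both bounds are polynomial in the neighborhood size and in the numbers of local states and actions. No mixing or exploration assumption is needed. The resulting sample complexity improves that of Liu, Wei and Ying in every parameter. It is linear in the effective horizon, and we prove that this is optimal. For neighborhoods of fixed size, a second algorithm attains the minimax squared gradient norm $1/(N(1-\gamma)^3K)$ for $N$ agents and $K$ time steps, up to logarithms of $K$.
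\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning (MARL), a group of agents optimizes a shared objective while each agent sees only part of the system. Access control and power control in wireless networks are typical examples. The queue or power level of a node responds only to its own decisions, but its reward depends on the nodes that interfere with it.

Liu, Wei and Ying \cite{LWY} named this class of problems REC-MARL and proposed a distributed actor-critic algorithm for it. Consider $N$ agents, each with at most $S$ states and $A$ actions, and a discount factor $\gamma$. Under mixing and exploration assumptions, their main result \cite[Theorem 3]{LWY} states that the regularized value $L_\lambda$ satisfies
\begin{equation}\label{eq:old}
\min_{t\le T}\E\|\nabla L_\lambda(\theta^t)\|^2=\tilde O\left(\frac{NSA}{(1-\gamma)^4\sqrt T}\right)
\end{equation}
after $T$ iterations, each using order $T$ time steps.

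Two features limit this guarantee. The first is that it deteriorates as the network grows. The second is its dependence on the horizon $1/(1-\gamma)$. Two powers of the horizon in \eqref{eq:old} are a matter of units. The other two, and the mixing time hidden in the constant, are a real cost. A small change of policy acts at every step, and its effects may accumulate. The policy gradient analyses known to us either pay a power of the horizon for this accumulation or exclude it by assuming fast mixing.

We show that REC-MARL requires neither. To remove the units, call a random parameter $\theta$ \emph{$\epsilon$-stationary} if $N(1-\gamma)^2\,\E\|\nabla L_\lambda(\theta)\|^2\le\epsilon$. This is the mean squared gradient per agent when each local value is scaled to $[0,1]$. Let $\Delta\le N$ be the largest neighborhood size, and put
\begin{equation}\label{eq:kappa}
\kappa=\min\left\{600S^2\log(6S),\ \sqrt{2/(1-\gamma)}\right\}.
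\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove that every normalized local value function is analytic and bounded by $2$ on a complex tube of width $1/\kappa$ (Lemma \ref{lem:analytic}). The width stays bounded below as $\gamma\to1$, even for periodic or reducible chains.

\item We propose a horizon-free distributed policy gradient algorithm, HF-DPG. Theorem \ref{thm:main}, our main result, replaces the right side of \eqref{eq:old} by
\[
O\left(\frac{\Delta\kappa^2}{N(1-\gamma)^2T}\right)
\]
and removes both assumptions. Table \ref{tab} compares the costs.

\item We prove that every algorithm needs $\Omega(1/((1-\gamma)\epsilon))$ time steps when $\lambda>0$ and $\epsilon$ is small (Theorem \ref{thm:lower}). Hence the horizon dependence of HF-DPG is optimal, with no logarithmic loss. For fixed $S,A,\Delta$, an actor-critic variant also matches the dependence on $\epsilon$, up to logarithms (Theorem \ref{thm:critic}).
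\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
 & Iterations & Time steps\\
\hline
Implied by \eqref{eq:old} & $N^4S^2A^2(1-\gamma)^{-4}\epsilon^{-2}$ & $N^8S^4A^4(1-\gamma)^{-8}\epsilon^{-4}$\\
Theorem \ref{thm:main} & $\Delta\kappa^2\epsilon^{-1}$ & $SA\Delta^{9/2}\kappa^3(1-\gamma)^{-1}\epsilon^{-3/2}$\\
Theorem \ref{thm:critic} (fixed $S,A,\Delta$) & $\epsilon^{-1}$ & $(1-\gamma)^{-1}\epsilon^{-1}$\\
Theorem \ref{thm:lower} (lower bound) & & $(1-\gamma)^{-1}\epsilon^{-1}$\\
\hline
\end{tabular}
\caption{Cost of an $\epsilon$-stationary policy, omitting constants and logarithms. For Theorem \ref{thm:main}, the logarithms involve neither $N$ nor $\gamma$.}\label{tab}
\end{table}

\subsection*{Related Work}
{\it Networked MARL:} Localized actor-critic methods were developed in \cite{QWL}. The work \cite{LWY}, which is the closest to ours, observed that localization is exact when transitions are independent. For the same dynamics with coupled policies, \cite{Dai} avoids value tables by geometric-horizon sampling and proves asymptotic stationarity. The work \cite{LeTa} uses dependence graphs to reduce the sample complexity of policy gradient, and \cite{DaiZO} uses zeroth-order gradients for networked learning from human feedback. The recent finite-sample stationarity bound of \cite{ZMSW} treats average rewards and assumes uniform mixing.

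{\it Stationary points of policy gradient:} The work \cite{YGL} bounds the smoothness of the value by $O((1-\gamma)^{-2})$, which corresponds to the second term in \eqref{eq:kappa}. Variance reduction gives order $\epsilon^{-3/2}$ episodes \cite{Shen,XGG,BFH,Pac}, so this exponent is not new. To our knowledge, these bounds all retain powers of the horizon after normalization. For example, the bound of \cite{BFH} reads $(1-\gamma)^{-6}\epsilon^{-3/2}$ in our units. In the recent analysis \cite{CPR}, the second-moment and mean-square smoothness constants are of orders $(1-\gamma)^{-3}$ and $(1-\gamma)^{-5}$, against the natural scale $(1-\gamma)^{-2}$.

{\it Horizon-free learning and perturbation bounds:} A single tabular MDP can be solved with a number of episodes independent of the horizon \cite{LiWY,ZJD}. Applied to a network, those algorithms are centralized, return nonlocal policies, and pay for $S^N$ states. Stationary distributions also obey relative perturbation bounds that need no mixing assumption \cite{OC,TVW}. In the worst case these scale with the number of states, which is $S^\Delta$ for one neighborhood.

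In contrast with these works, we obtain a guarantee that is horizon-free, distributed, and polynomial in $S$, $A$ and $\Delta$ at the same time.

\section{Model}
We use the model of \cite{LWY}. The agents are the $N$ nodes of an undirected graph. The neighborhood $\cN(n)$ contains $n$ and has at most $\Delta$ members. Agent $n$ has state space $\mathcal S_n$ and action space $\mathcal A_n$, with $|\mathcal S_n|\le S$ and $|\mathcal A_n|\le A$.

{\bf REC-MARL:} The transition kernel is $\prod_n\mathcal P_n(s_n'|s_n,a_n)$, and agent $k$ receives $r_k(s_{\cN(k)},a_{\cN(k)})\in[0,1]$. Kernels and rewards are unknown. The initial distribution $\rho$ is arbitrary and need not be a product. Agents act independently with softmax policies $\pi_{\theta_n}(a|s)\propto e^{\theta_n(s,a)}$. For $\gamma\in(0,1)$, define
\[
J_k(\theta)=(1-\gamma)\,\E\sum_{h\ge0}\gamma^hr_k\big(s_{\cN(k)}(h),a_{\cN(k)}(h)\big),\qquad \Phi=\sum_kJ_k .
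\]
The function $J_k$ depends only on $\theta_{\cN(k)}$, so $\nabla_{\theta_n}\Phi=\sum_{k\in\cN(n)}\nabla_{\theta_n}J_k$. For $\lambda\ge0$, the objective in \eqref{eq:old} is
\[
L_\lambda=\frac{\Phi}{N(1-\gamma)}+\lambda R,\qquad
R(\theta)=\sum_n\frac1{|\mathcal S_n||\mathcal A_n|}\sum_{s,a}\log\pi_{\theta_n}(a|s).
\]
We work with its rescaling
\[
F=N(1-\gamma)L_\lambda=\Phi+\bar\lambda R,\qquad\bar\lambda=N(1-\gamma)\lambda .
\]
The proof of \eqref{eq:old} takes $\lambda N\log A\le1$, which gives $\bar\lambda\le2$ when $A\ge2$. Our order-wise statements assume $\bar\lambda\le2$. Unmarked norms are Euclidean.

{\bf Episodes:} An episode at $\theta$ starts from $\rho$ and follows $\pi_\theta$ up to an independent time $\tau$ with $\Pr(\tau=h)=(1-\gamma)\gamma^h$. Agent $k$ records its reward $Y_k$ at time $\tau$. Thus $Y_k\in[0,1]$, $\E Y_k=J_k(\theta)$, and an episode lasts $1/(1-\gamma)$ time steps on average. The agents share a few random scalars per episode, such as $\tau$, which can be drawn before learning starts. All communication is between neighbors.

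\section{Analyticity of Local Value Functions}
The discounted occupancy measure of a neighborhood is not a product, because the agents share the same clock. Given the initial state, however, their law at each fixed time is a product. We therefore control one local chain uniformly in time (Lemma \ref{lem:sector}) and then multiply over the neighborhood (Lemma \ref{lem:analytic}). The proofs are in Appendix \ref{app:analytic}.

\subsection{Stability of Local Transition Kernels}
A complex policy parameter produces a complex transition matrix whose rows still sum to one. The next lemma bounds all its powers. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{lemma}\label{lem:sector}
Suppose that every row of $Q\in\mathbb C^{S\times S}$ sums to one and every nonzero entry satisfies $|\arg Q(x,y)|\le1/(60S^2)$. Then $\|Q^h\|_\infty\le2eS$ for all $h\ge0$.
\end{lemma}

\begin{remark}
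The proof studies the polygon spanned by the coordinates of a vector, an idea used by Dmitriev and Dynkin \cite{DD} to locate the eigenvalues of stochastic matrices. The passage from resolvents to powers is the standard proof of the Kreiss matrix theorem \cite{LT,Spijker}.
\end{remark}

\subsection{Analyticity and Smoothness of the Objective}
Write $\|y\|_{(k)}^2=\sum_{j\in\cN(k)}\|y_j\|_\infty^2$.

\begin{lemma}\label{lem:analytic}
Each $J_k$ extends holomorphically to the set $\{\theta:\|\im\theta\|_{(k)}<1/\kappa\}$, and $|J_k|\le2$ on this set.
\end{lemma}

\begin{lemma}\label{lem:smooth}
The function $F$ is $\beta$-smooth with $\beta=4\Delta\kappa^2+\bar\lambda$, and $\sup F-F(0)\le N$.
\end{lemma}

\begin{remark}
Independence of the transitions is essential. With coupled transitions, $j$ binary agents can store a counter $c$ modulo $2^j$, initially zero. Let a one-state agent add its action $\pm1$ to $c$ at each step, and let the reward be $(1+\sin(\phi c))/2$ with $\phi=2\pi/2^j$. If action $+1$ has probability $x$, the normalized value is
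\[
\frac12+\frac12\im\frac{1-\gamma}{1-\gamma(\cos\phi+i(2x-1)\sin\phi)} .
\]
For $1-\gamma=\phi^2$, its derivative at $x=1/2$ has order $2^j$. In that model, no horizon-free constant polynomial in $S$ and $\Delta$ exists.
\end{remark}

\section{Horizon-Free Distributed Policy Gradient Algorithms}
We first analyze ascent with an arbitrary gradient estimate, and then give two distributed estimators.

\subsection{Distributed Ascent with an Inexact Gradient}
Start from $\theta^0=0$. Given an estimate $g^t$ of $\nabla\Phi(\theta^t)$, define the step and the error by
\begin{equation}\label{eq:step}
w^t=\frac{g^t+\bar\lambda\nabla R(\theta^t)}{3\beta},\qquad e^t=g^t-\nabla\Phi(\theta^t).
\end{equation}
Agent $n$ computes $w_n^t$ from $g_n^t$ and its own policy. The following bound is proved in Appendix \ref{app:inexact}.

\begin{theorem}\label{thm:inexact}
If $F(\theta^{t+1})\ge F(\theta^t+w^t)-\iota$ for $0\le t<T$, then
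\[
\sum_{t<T}\|\nabla F(\theta^t)\|^2\le6\beta(N+T\iota)+\sum_{t<T}\|e^t\|^2-6\beta^2\sum_{t<T}\|w^t\|^2 .
\]
\end{theorem}

With exact gradients, this already gives a horizon-free iteration count. The usual likelihood-ratio estimator would bring the horizon back through its variance. We use Lemma \ref{lem:analytic} again to avoid this.

\subsection{Distributed Policy Gradient with Parameter Perturbations}
Our estimators combine simultaneous perturbations \cite{Spall}, higher-order kernels \cite{PT}, and recursive variance reduction \cite{SARAH,SPIDER} in its Hessian-aided form \cite{Shen}. Lemma \ref{lem:analytic} lets us use perturbations of the fixed size
\[
\sigma=\frac1{2\kappa\sqrt\Delta}
\]
with an exponentially small bias. Let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. For an integer $m\ge2$, set
\[
W_p(x)=2\sum_{l=1}^m\mathsf T_l^{(p)}(0)\,\mathsf T_l(x)\quad(p=1,2),\qquad\Gamma=2SA\Delta^3m^5 .
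\]
Each sample uses fresh independent variables. Two are shared: $x$ has the arcsine law on $[-1,1]$, and $\xi$ is uniform on $[0,1]$. Agent $n$ privately draws uniform sign vectors $u_n,u_n'\in\{\pm1\}^{\mathcal S_n\times\mathcal A_n}$.

{\bf Gradient sample at $\theta$:} Run one episode at $\theta+\sigma xu$. Each agent sends $Y_k$ to its neighbors, and agent $n$ forms
\[
G_n=\sigma^{-1}W_1(x)\,u_n\sum_{k\in\cN(n)}Y_k .
\]

{\bf Difference sample at $(\theta,w)$:} Run two episodes, at $\theta+\xi w+\sigma x(u\pm u')/2$, with rewards $Y_k^\pm$. Agent $k$ collects $Z_k=\sum_{j\in\cN(k)}\langle u_j',w_j\rangle$ and sends $(Y_k^+-Y_k^-)Z_k$ to its neighbors. Agent $n$ forms
\[
D_n=\sigma^{-2}W_2(x)\,u_n\sum_{k\in\cN(n)}(Y_k^+-Y_k^-)Z_k .
\]

\begin{algorithm}[h]
\caption{Horizon-Free Distributed Policy Gradient (HF-DPG)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $\theta^0=0$, $q=\lceil\sqrt T\rceil$, and the least $m\ge2$ with $4^{2-m}\Gamma\le T^{-2}$.
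\FOR{$t=0,\dots,T-1$}
\IF{$q$ divides $t$}
\STATE {\bf Refresh:} $g^t$ is the mean of $\Gamma T$ gradient samples at $\theta^t$.
\ELSE
\STATE {\bf Correct:} $g^t$ is $g^{t-1}$ plus the mean of $\Gamma q$ difference samples at $(\theta^{t-1},w^{t-1})$.
\ENDIF
\STATE {\bf Update:} each agent sets $\theta_n^{t+1}=\theta_n^t+w_n^t$, with $w^t$ as in \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg} we have $m=O(\log(2SA\Delta T))$. Each agent stores $O(SA)$ numbers and sends each neighbor one scalar per episode. It never observes the states or actions of other agents. Our main theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
For every REC-MARL problem, every $\lambda\ge0$ and every $T\ge1$, Algorithm \ref{alg} uses at most $6\Gamma T^{3/2}$ episodes and satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla L_\lambda(\theta^t)\|^2\le\frac{40\Delta\kappa^2+10\bar\lambda}{N(1-\gamma)^2\,T}.
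\]
\end{theorem}

With $T=\lceil10\beta/\epsilon\rceil$ and $\epsilon\le1$, a uniformly chosen iterate is $\epsilon$-stationary. The number of episodes is
\[
\tilde O\left(SA\Delta^{9/2}\min\{S^6,(1-\gamma)^{-3/2}\}\,\epsilon^{-3/2}\right),
\]
where the hidden logarithms involve only $S$, $A$, $\Delta$ and $1/\epsilon$.

\subsection{Distributed Actor with a Polynomial Critic}\label{sec:critic}
When neighborhoods are small, agent $k$ can learn the whole function $J_k$. Fix a number of episodes $M\ge3$, and let $K=M/(1-\gamma)$ be the expected number of time steps. Put
\[
d=\Delta SA,\qquad b=\log(\Delta AK),\qquad \bar m=\lceil(b/\sigma)\log M\rceil .
\]
Parameterize each coordinate of $\theta$ in $[-b,0]$ as $b(x-1)/2$ with $x\in[-1,1]$. Let $\varphi_\alpha$ be the products of Chebyshev polynomials in the coordinates of $x_{\cN(k)}$, normalized to be orthonormal under the product arcsine law. Write $|\alpha|$ for the total degree.

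{\bf Critic:} In each of $M$ episodes, every agent draws its coordinates of $x$ independently from the arcsine law and sends them to its neighbors. Agent $k$ computes the empirical mean $\hat c_\alpha$ of $Y_k\varphi_\alpha$ and sets $\hat J_k=\sum_{|\alpha|\le\bar m}\hat c_\alpha\varphi_\alpha$.

{\bf Actor:} For $T=M$ iterations, use \eqref{eq:step} with $g_n^t=\sum_{k\in\cN(n)}\nabla_{\theta_n}\hat J_k(\theta^t)$. With $\tilde\theta=\theta^t+w^t$, set
\[
\theta_n^{t+1}(s,a)=\max\Big\{\tilde\theta_n(s,a)-\max_{a'}\tilde\theta_n(s,a'),\,-b\Big\}.
\]

\begin{theorem}\label{thm:critic}
Let $\bar\lambda\le2$. There is a constant $C$, depending only on $S,A,\Delta$, such that
\[
\frac1T\sum_{t<T}\E\|\nabla L_\lambda(\theta^t)\|^2\le\frac{C(\log K)^{4d+8}}{N(1-\gamma)^3K}.
\]
\end{theorem}

The proof is in Appendix \ref{app:critic}. The cost of this algorithm grows at least exponentially in $d$. Its purpose is to identify the optimal rate in $N$, $\gamma$ and $K$.

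\section{Lower Bound}
The next theorem applies even to centralized algorithms that see all states, actions and rewards and may reset at any time. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix a graph, $\gamma\ge1/2$ and $\lambda\ge0$. Suppose that an algorithm uses at most $K$ time steps in expectation on every instance and returns $\hat\theta$. On some instance with $S=4$ and $A=2$,
\[
\E\|\nabla L_\lambda(\hat\theta)\|^2\ge\frac{10^{-5}}{N(1-\gamma)^2}\min\left\{1,\ \bar\lambda^2,\ \frac1{(1-\gamma)K}\right\}.
\]
\end{theorem}

For $\epsilon<10^{-5}\min\{1,\bar\lambda^2\}$, an $\epsilon$-stationary policy therefore requires $10^{-5}/((1-\gamma)\epsilon)$ time steps. Theorem \ref{thm:main} matches the dependence on the horizon. Theorem \ref{thm:critic} matches the whole bound, up to logarithms of $K$, once $(1-\gamma)K\ge\max\{1,\bar\lambda^{-2}\}$. Some dependence on $\bar\lambda$ is necessary, since nearly deterministic policies have nearly zero gradient when $\lambda=0$.

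\section{Conclusion}
We showed that stationary policies in REC-MARL can be learned in a distributed way from a number of episodes that depends on neither the horizon nor the network size. The reason is that independent finite chains have value functions analytic on a tube of horizon-free width. As in \cite{LWY}, the guarantee is stationarity and not global optimality. Our numerical constants are large, and we do not claim that the powers of $S$, $A$, $\Delta$ or $\epsilon$ in the cost of HF-DPG are optimal.

\begin{thebibliography}{99}\small
\bibitem{BFH} A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: simpler variance reduction and large state-action space. ICML, 2023.
\bibitem{CPR} L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
\bibitem{Dai} P. Dai, D. Wang, W. Yu, W. Ren. Distributed scalable coupled policy algorithm for networked multi-agent reinforcement learning. arXiv:2512.05447.
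\bibitem{DaiZO} P. Dai, H. Wang, D. Wang, J. Qin, W. Yu. Distributed zeroth-order policy gradient for networked multi-agent reinforcement learning from human feedback. arXiv:2605.15697.
\bibitem{DD} N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10, 1946.
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{LeTa} B. G. Le, V. C. Ta. Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning. arXiv:2601.21523.
\bibitem{LT} R. LeVeque, L. Trefethen. On the resolvent condition in the Kreiss matrix theorem. BIT 24, 1984.
\bibitem{LiWY} Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
\bibitem{LWY} X. Liu, H. Wei, L. Ying. Scalable and sample efficient distributed policy gradient algorithms in multi-agent networked systems. arXiv:2212.06357.
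\bibitem{SARAH} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{OC} C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65, 1993.
\bibitem{Pac} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
\bibitem{PT} B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. 26, 1990.
\bibitem{QWL} G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906.
\bibitem{Shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.
\bibitem{Spall} J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Automat. Control 37, 1992.
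\bibitem{Spijker} M. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. BIT 31, 1991.
\bibitem{TVW} E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
\bibitem{XGG} P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\bibitem{YGL} R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.
\bibitem{ZMSW} Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072.
\bibitem{ZJD} Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
\end{thebibliography}

\appendix

\section{Analyticity of Local Value Functions}\label{app:analytic}
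\subsection{Proof of Lemma \ref{lem:sector}}
We first prove the resolvent bound
\begin{equation}\label{eq:resolvent}
\|(I-zQ)^{-1}\|_\infty\le\frac2{1-|z|}\qquad(|z|<1).
\end{equation}
Write $z=re^{i\omega}$, take $v\in\mathbb C^S$ with $\|v\|_\infty=1$, and let $f=v-zQv$. It suffices to show that $\|f\|_\infty\ge(1-r)/2$. Put $\vartheta=1/(60S^2)$ and $\ell=1/(26S)$.

The support function of the convex hull of the coordinates of $v$ is
\[
p(\alpha)=\max_x\re(e^{-i\alpha}v_x),\qquad\alpha\in\mathbb R/2\pi\mathbb Z .
\]
It satisfies $|p|\le1$ and $\max p=1$. The hull has at most $S$ vertices, so the maximizing vertex changes at no more than $S$ angles. Call these angles \emph{breakpoints}. Between breakpoints $p''=-p$, and at a breakpoint $p'$ jumps upward. We take $p'$ to be the right derivative.

{\it Step 1: contraction in most directions.} Call $\alpha$ \emph{regular} if $[\alpha-\vartheta,\alpha+\vartheta]$ contains no breakpoint. The other angles have measure at most $2\vartheta S<\ell$. If $\alpha$ is regular, one vertex $v_*$ is maximal in all directions of this interval. For each nonzero entry of $Q$, the angle $\alpha-\arg Q(x,y)$ lies in the interval. Hence
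\[
\re\big(e^{-i\alpha}Q(x,y)(v_y-v_*)\big)\le0 .
\]
Summing over $y$ and using the unit row sum gives $\re(e^{-i\alpha}(Qv)_x)\le p(\alpha)$. Since $v=f+zQv$,
\begin{equation}\label{eq:contract}
p(\alpha+\omega)\le r\,p(\alpha)+\|f\|_\infty\qquad\text{for regular }\alpha .
\end{equation}

{\it Step 2: a monotone arc.} We claim that some $\alpha_0$ has $p(\alpha_0)\ge1/2$ and $p'(\alpha_0)\ge2\ell$.

If $\min p<1/2$, then $p$ rises from $1/2$ to $1$ along an arc on which $p\ge1/2$. Somewhere on that arc, $p'\ge1/(4\pi)>2\ell$.

Otherwise $p\ge1/2$ everywhere. There is then a breakpoint, because a single sinusoid has mean zero. The breakpoints cut the circle into at most $S$ arcs, of lengths $\ell_j$, on which $p''\le-1/2$. So $p'$ attains its maximum $p^*$ at a breakpoint, and
\[
0=\int_0^{2\pi}p'\le2\pi p^*-\frac14\sum_j\ell_j^2\le2\pi p^*-\frac{\pi^2}S .
\]
Thus $p^*\ge\pi/(2S)>2\ell$, which proves the claim.

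Since $p''\ge-1$ and the jumps of $p'$ are upward, $p'(\alpha_0+s)\ge2\ell-s$ for $s\ge0$. Hence $p$ is nondecreasing on $[\alpha_0,\alpha_0+2\ell]$. For each $\psi\in[0,\ell]$, we thus have an arc $\mathcal I$ of length $\ell$ with
\begin{equation}\label{eq:arc}
p(\alpha+\psi)\ge p(\alpha)\ge1/2\qquad(\alpha\in\mathcal I).
\end{equation}
The conjugate vector $\bar v$ has support function $p(-\alpha)$. Applying the argument to $\bar v$ gives such an arc for each $\psi\in[-\ell,0]$ as well.

{\it Step 3: recurrence.} Let $j^*$ be the least positive integer such that $j^*\omega\equiv\psi\pmod{2\pi}$ for some $|\psi|\le\ell$. It exists by the pigeonhole principle. Take the arc $\mathcal I$ of \eqref{eq:arc} for this $\psi$.

By minimality, the arcs $\mathcal I+j\omega$ with $0\le j<j^*$ are pairwise disjoint. Therefore the set of $\alpha\in\mathcal I$ for which some $\alpha+j\omega$, $0\le j<j^*$, is not regular has measure at most $2\vartheta S<\ell$. Choose $\alpha\in\mathcal I$ outside this set. Applying \eqref{eq:contract} $j^*$ times gives
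\[
p(\alpha)\le p(\alpha+j^*\omega)\le r^{j^*}p(\alpha)+\frac{1-r^{j^*}}{1-r}\|f\|_\infty .
\]
Hence $\|f\|_\infty\ge(1-r)p(\alpha)\ge(1-r)/2$, and \eqref{eq:resolvent} follows.

{\it Step 4: from the resolvent to powers.} We use Spijker's lemma \cite{Spijker}: if $g$ is a quotient of polynomials of degree at most $S$ with no pole on a circle, then $\oint|g'(z)|\,|dz|\le2\pi S\max|g|$, with the integral and maximum taken over that circle.

Fix a coordinate $x$ and a complex vector $y$ with $\|y\|_\infty\le1$. By Cramer's rule,
\[
g(z)=z\big((I-zQ)^{-1}y\big)_x=\sum_{h\ge0}z^{h+1}(Q^hy)_x
\]
is such a quotient. By \eqref{eq:resolvent}, it has no pole in the open unit disc, and $|g|\le2r/(1-r)$ on $|z|=r$. Cauchy's formula for $g'$ and Spijker's lemma give
\[
(h+1)|(Q^hy)_x|\le r^{-h-1}S\,\frac{2r}{1-r}.
\]
For $h\ge1$, take $r=h/(h+1)$ to obtain $|(Q^hy)_x|\le2S(1+1/h)^h\le2eS$. The case $h=0$ is immediate. \qed

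\subsection{Proof of Lemma \ref{lem:analytic}}
Fix an agent $j$ and its initial state $s_j$. Let $P_{\theta_j}(s,s')=\sum_a\pi_{\theta_j}(a|s)\mathcal P_j(s'|s,a)$. The state-action law at time $h$ is
\[
\mu_{j,h}(\theta_j)(s,a)=P_{\theta_j}^h(s_j,s)\,\pi_{\theta_j}(a|s).
\]
We use the same formulas for complex $\theta_j$ with $\delta:=\|\im\theta_j\|_\infty<1$.

All the numbers $e^{\theta_j(s,a)}$ lie in the convex sector $|\arg|\le\delta$. Hence the softmax denominators do not vanish, $\mu_{j,h}$ is holomorphic, and
\[
\sum_a|\pi_{\theta_j}(a|s)|\le1/\cos\delta\le e^{\delta^2}.
\]
This gives
\begin{equation}\label{eq:short}
\|\mu_{j,h}(\theta_j)\|_1\le e^{(h+1)\delta^2}.
\end{equation}
Moreover, $P_{\theta_j}$ has unit row sums, and its nonzero entries have arguments of size at most $2\delta$. For $\delta\le1/(120S^2)$, Lemma \ref{lem:sector} therefore gives $\|\mu_{j,h}(\theta_j)\|_1\le2eS/\cos\delta\le6S$.

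Multiplying this bound over a neighborhood would cost $(6S)^\Delta$, so we sharpen it. Let $\kappa_0=120S^2\log(6S)$. For real $\theta_j$ and real $u$ with $\|u\|_\infty=1$, put $\nu(\zeta)=\mu_{j,h}(\theta_j+\zeta u/\kappa_0)$. Then $\|\nu\|_1=1$ on the real axis, and $\|\nu\|_1\le6S$ for $|\im\zeta|\le\log(6S)$. Apply Hadamard's three-lines theorem to $\sum_xy_x\nu_x$ for each complex $y$ with $\|y\|_\infty\le1$. It gives $\|\nu(\zeta)\|_1\le e^{|\im\zeta|}$ on this strip. In particular, $\|\nu\|_1\le e$ on the closed unit disc.

Next we use positivity, as in Glaeser's inequality. For a coordinate $x=(s,a)$, let $\bar\nu_x$ be the mean of $|\nu_x|$ on the unit circle, so that $\sum_x\bar\nu_x\le e$. Coordinates with $\bar\nu_x=0$ vanish identically and can be ignored. The Taylor coefficients $c_l$ of $\nu_x$ are real and satisfy $|c_l|\le\bar\nu_x$. Hence
\[
|\nu_x(\zeta)-c_0-c_1\zeta|\le2\bar\nu_x|\zeta|^2\qquad(|\zeta|\le1/2).
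\]
Since $\nu_x\ge0$ at the real point $\zeta=-c_1/(4\bar\nu_x)$, we get $c_1^2\le8\bar\nu_xc_0$. For real $t$ with $|t|\le1/2$, it follows that $|c_0+ic_1t|\le c_0+4\bar\nu_xt^2$, and so $|\nu_x(it)|\le\nu_x(0)+6\bar\nu_xt^2$. Summing over $x$ gives $\|\nu(it)\|_1\le1+6et^2\le e^{17t^2}$. In terms of a complex $\theta_j$, this says
\begin{equation}\label{eq:long}
\|\mu_{j,h}(\theta_j)\|_1\le e^{17\kappa_0^2\delta^2}\qquad\text{for }\delta\le1/(2\kappa_0)\text{ and all }h .
\end{equation}

Given the initial state, the agents evolve independently. Thus
\[
J_k(\theta)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\E_{s\sim\rho}\Big\langle r_k,\bigotimes_{j\in\cN(k)}\mu_{j,h}(\theta_j)\Big\rangle ,
\]
where the pairing is bilinear and has modulus at most $\prod_j\|\mu_{j,h}(\theta_j)\|_1$. Let $\|\im\theta\|_{(k)}<1/\kappa$. If $\kappa=5\kappa_0$, then \eqref{eq:long} bounds every pairing by $e^{17/25}<2$. Otherwise $\kappa^{-2}=(1-\gamma)/2$, and \eqref{eq:short} bounds the series by
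\[
(1-\gamma)\sum_{h\ge0}\gamma^he^{(h+1)(1-\gamma)/2}=\frac{1-\gamma}{e^{-(1-\gamma)/2}-\gamma}\le2 .
\]
In both cases the series converges uniformly, so its sum is holomorphic. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
For real $\theta$ and $u$, Cauchy's estimate for $\zeta\mapsto J_k(\theta+\zeta u)$ gives
\[
|\langle u,\nabla^2J_k(\theta)u\rangle|\le4\kappa^2\|u\|_{(k)}^2 .
\]
Since $\sum_k\|u\|_{(k)}^2\le\Delta\|u\|^2$, we get $\|\nabla^2\Phi\|\le4\Delta\kappa^2$. Also,
\begin{equation}\label{eq:R}
\frac{\partial R}{\partial\theta_n(s,a)}=\frac1{|\mathcal S_n|}\left(\frac1{|\mathcal A_n|}-\pi_{\theta_n}(a|s)\right).
\end{equation}
The Hessian of $R$ is therefore block diagonal, with blocks $-(\operatorname{diag}\pi-\pi\pi^\top)/|\mathcal S_n|$ of norm at most one. Finally, $0\le\Phi\le N$, and $R$ is maximal at $\theta=0$. \qed

\section{Proof of Theorem \ref{thm:inexact}}\label{app:inexact}
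Since $3\beta w^t=\nabla F(\theta^t)+e^t$, we have
\[
6\beta\langle\nabla F(\theta^t),w^t\rangle=\|\nabla F(\theta^t)\|^2+9\beta^2\|w^t\|^2-\|e^t\|^2 .
\]
Smoothness gives $F(\theta^t+w^t)\ge F(\theta^t)+\langle\nabla F(\theta^t),w^t\rangle-\frac\beta2\|w^t\|^2$. Therefore
\[
6\beta\big(F(\theta^{t+1})-F(\theta^t)+\iota\big)\ge\|\nabla F(\theta^t)\|^2-\|e^t\|^2+6\beta^2\|w^t\|^2 .
\]
Sum over $t$ and use $F(\theta^T)-F(0)\le N$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Bounds on the Second Moment and the Bias}
\begin{lemma}\label{lem:est}
For fixed $\theta$ and $w$,
\begin{align*}
\E\|G\|^2&\le\Gamma\beta N,&\|\E G-\nabla\Phi(\theta)\|^2&\le4^{2-m}\Gamma\beta N,\\
\E\|D\|^2&\le\Gamma\beta^2\|w\|^2,&\|\E D-\nabla\Phi(\theta+w)+\nabla\Phi(\theta)\|^2&\le4^{2-m}\Gamma\beta^2\|w\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Under the arcsine law, the $\mathsf T_l$ are orthogonal and $\E\mathsf T_l^2=1/2$ for $l\ge1$. Hence, for $p=1,2$,
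\begin{equation}\label{eq:kernel}
\E[W_p(x)f(x)]=f^{(p)}(0)\quad\text{for every polynomial $f$ of degree at most $m$}.
\end{equation}
Since $|\mathsf T_l^{(p)}(0)|\le l^p$, we also have $\E W_p^2\le2m^5$.

{\it Second moments.} We have $\sigma^{-2}\le\beta$, $\|u_n\|^2\le SA$, $|Y_k|\le1$ and $|Y_k^+-Y_k^-|\le1$. Therefore
\[
\E\|G\|^2\le2m^5\beta\,NSA\Delta^2,\qquad
\E\|D\|^2\le2m^5\beta^2SA\Delta\sum_n\sum_{k\in\cN(n)}\E Z_k^2 .
\]
As $\E Z_k^2=\sum_{j\in\cN(k)}\|w_j\|^2$, the double sum is at most $\Delta^2\|w\|^2$. This proves both second-moment bounds.

{\it Bias.} Condition on $(x,\xi,u,u')$ and replace each reward by its mean. Each mean has the form $f(x)=J_k(\theta'+\sigma xv)$, where $\|v\|_\infty\le1$ and $\theta',v$ do not depend on $x$. By Lemma \ref{lem:analytic}, $f$ is holomorphic and bounded by $2$ on the open disc of radius $2$. On $[-1,1]$, it thus differs from its Taylor polynomial of degree $m$ by at most $\sum_{l>m}2^{1-l}=2^{1-m}$.

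Consider first the contribution of the Taylor polynomials. By \eqref{eq:kernel} and polarization, averaging over $x$ turns $G_n$ and $D_n$ into
\[
u_n\sum_{k\in\cN(n)}\langle\nabla J_k(\theta),u\rangle
\quad\text{and}\quad
u_n\sum_{k\in\cN(n)}\langle u,\nabla^2J_k(\theta+\xi w)u'\rangle Z_k .
\]
Now average over $u$ and $u'$. Since $J_k$ depends only on $\theta_{\cN(k)}$, the results are $\nabla_{\theta_n}\Phi(\theta)$ and $(\nabla^2\Phi(\theta+\xi w)w)_n$. The average of the latter over $\xi$ is $\nabla_{\theta_n}\Phi(\theta+w)-\nabla_{\theta_n}\Phi(\theta)$.

The biases therefore come only from the remainders. They are the expectations of $G$ and $D$ with $Y_k$ and $Y_k^+-Y_k^-$ replaced by quantities of modulus at most $2^{2-m}$. Jensen's inequality and the second-moment calculation give the stated bounds.
\end{proof}

\subsection{Proving Theorem \ref{thm:main}}
For fixed $T$, all iterates are bounded random variables, so the expectations below are finite. Let $t_0$ be the largest multiple of $q$ not exceeding $t$. Telescoping the updates gives
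\[
e^t=\sum_{i=t_0}^t(X_i+B_i),
\]
where $X_i$ is the batch mean at iteration $i$ minus its conditional expectation given the past, and $B_i$ is its conditional bias. Lemma \ref{lem:est}, the batch sizes and the choice of $m$ give
\[
\E\|X_{t_0}\|^2\le\frac{\beta N}T,\qquad\|B_{t_0}\|^2\le\frac{\beta N}{T^2},
\]
and, for $t_0<i\le t$,
\[
\E\|X_i\|^2\le\frac{\beta^2\E\|w^{i-1}\|^2}q,\qquad\|B_i\|^2\le\frac{\beta^2\|w^{i-1}\|^2}{T^2}.
\]
The $X_i$ are martingale differences, and the sum has at most $q\le T$ terms. Hence
\[
\E\|e^t\|^2\le2\sum_i\E\|X_i\|^2+2q\sum_i\E\|B_i\|^2\le\frac{4\beta N}T+\frac{4\beta^2}q\sum_{i=t_0}^{t-1}\E\|w^i\|^2 .
\]
Each $w^i$ appears for at most $q$ values of $t$, so
\[
\sum_{t<T}\E\|e^t\|^2\le4\beta N+4\beta^2\sum_{t<T}\E\|w^t\|^2 .
\]
Theorem \ref{thm:inexact} with $\iota=0$ now gives $\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le10\beta N$. Dividing by $N^2(1-\gamma)^2T$ proves the gradient bound.

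There are at most $q$ refreshes, with $\Gamma T$ episodes each. There are at most $T$ corrections, with $2\Gamma q$ episodes each. The total is at most $3\Gamma qT\le6\Gamma T^{3/2}$. \qed

\section{Proof of Theorem \ref{thm:critic}}\label{app:critic}
In this appendix, $C$ denotes constants depending only on $S,A,\Delta$. By \eqref{eq:kappa}, both $\sigma^{-1}$ and $\beta$ are at most $C$.

\subsection{Bound on the Critic Error}
Let $\varrho=\sigma/b\le1$, and let $c_\alpha$ be the coefficients of $J_k$ in the basis $\varphi_\alpha$. Substitute $x_i=\cos\phi_i$. If every $|\im\phi_i|\le\varrho$, then each coordinate of $\theta$ has imaginary part of size at most $(b/2)\sinh\varrho\le\sigma$. Lemma \ref{lem:analytic} then gives $|J_k|\le2$. Shifting each contour in the Fourier coefficients by $\varrho$ yields
\[
|c_\alpha|\le2^{1+d/2}e^{-\varrho|\alpha|}.
\]
Since $|\mathsf T_l'|\le l^2$ on $[-1,1]$ and $b\ge1$, we have $\|\nabla_\theta\varphi_\alpha\|\le2^{1+d/2}|\alpha|^2$. The expansion of $J_k$ can therefore be differentiated term by term. Let $\mathcal E_k$ be the supremum of $\|\nabla\hat J_k-\nabla J_k\|$ over parameters with all coordinates in $[-b,0]$. Then
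\[
\mathcal E_k\le C\bar m^2\sum_{|\alpha|\le\bar m}|\hat c_\alpha-c_\alpha|+C\sum_{|\alpha|>\bar m}|\alpha|^2e^{-\varrho|\alpha|}.
\]
Each $\hat c_\alpha$ is unbiased with variance at most $1/M$. So the first sum has $L^2$ norm at most $(\bar m+1)^d/\sqrt M$. The second sum is at most
\[
e^{-\varrho\bar m/2}\sum_\alpha|\alpha|^2e^{-\varrho|\alpha|/2}\le C\varrho^{-d-2}/\sqrt M .
\]
As $\varrho^{-1}\le\bar m\le C\log^2K$, we obtain $\E\mathcal E_k^2\le C(\log K)^{4d+8}/M$. Every iterate has its coordinates in $[-b,0]$, so $\|e^t\|^2\le\Delta\sum_k\mathcal E_k^2$ for all $t$.

\subsection{Proving Theorem \ref{thm:critic}}
It remains to bound the loss from clipping. Subtracting the maximum from a row does not change the policy. Next raise the coordinates below $-b$ to $-b$, one at a time. Throughout this process, the action being raised has probability at most $e^{-b}\le1/A$. By \eqref{eq:R}, $R$ does not decrease.

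Each action distribution changes by at most $Ae^{-b}$ in total variation. Couple two episodes, one before clipping and one after. The agents in $\cN(k)$ make at most $\Delta/(1-\gamma)$ decisions in expectation, so $J_k$ changes by at most $\Delta Ae^{-b}/(1-\gamma)=1/M$. Theorem \ref{thm:inexact} thus applies with $\iota=N/M$ and $T=M$, and gives
\[
\frac1T\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le\frac{12\beta N+CN(\log K)^{4d+8}}M .
\]
Divide by $N^2(1-\gamma)^2$ and use $M=(1-\gamma)K$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use Assouad's method. Let
\[
\delta=\frac14\min\left\{1,\frac1{\sqrt{(1-\gamma)K}}\right\},
\]
and index the instances by $\nu\in\{\pm1\}^N$. Each agent has states $\{o,+1,-1,\star\}$ and actions $\pm1$, and starts at $o$. At $o$, action $a$ leads to state $a$. From state $a$, under either action, agent $n$ moves to the absorbing state $\star$ with probability $(1-\gamma)c$, where $c=(1+a\nu_n\delta)/2$. Otherwise it stays. Its reward is $1$ at $\star$ and $0$ elsewhere.

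The normalized value of choosing $a$ at $o$ is $\gamma^2c/(1+\gamma c)$. Its derivative in $c$ is $(1/\gamma+c)^{-2}\ge1/9$. The values of the two actions therefore differ by $\nu_n\Lambda$, where $\Lambda\ge\delta/9$ does not depend on $\nu$. With $x=\pi_{\theta_n}(+1|o)$, equation \eqref{eq:R} gives
\[
\frac{\partial F}{\partial\theta_n(o,+1)}=f_{\nu_n}(x),\qquad
f_\pm(x)=\pm\Lambda x(1-x)+\frac{\bar\lambda}4\Big(\frac12-x\Big).
\]
Considering separately $|x-1/2|\le1/4$ and $|x-1/2|>1/4$, we find that for all $x$,
\begin{equation}\label{eq:sep}
f_+(x)^2+f_-(x)^2=2\Lambda^2x^2(1-x)^2+\frac{\bar\lambda^2}8\Big(\frac12-x\Big)^2\ge\frac{2\min\{\delta,\bar\lambda\}^2}{48^2}.
\end{equation}

Take two instances that differ only in $\nu_n$. Given the past, one time step differs only in a Bernoulli transition, with parameters $p,p'\in[(1-\gamma)/4,1/2]$ and $|p-p'|=(1-\gamma)\delta$. Its Kullback--Leibler divergence is at most
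\[
\frac{(p-p')^2}{p'(1-p')}\le8(1-\gamma)\delta^2 .
\]
By the chain rule up to the algorithm's stopping time, the divergence between the two transcripts is at most $8K(1-\gamma)\delta^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. By \eqref{eq:sep}, the expectations of $f_{\nu_n}^2$ at $\hat\theta$ under the two instances sum to at least $\min\{\delta,\bar\lambda\}^2/48^2$.

Average over $\nu$ and sum over $n$. Some instance then satisfies
\[
\E\|\nabla F(\hat\theta)\|^2\ge\frac{N\min\{\delta,\bar\lambda\}^2}{2\cdot48^2}\ge10^{-5}N\min\left\{1,\bar\lambda^2,\frac1{(1-\gamma)K}\right\}.
\]
Dividing by $N^2(1-\gamma)^2$ completes the proof. \qed

\end{document}
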